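\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in,a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Omitted Covariates That Propensity Score\\ Specification Tests Cannot Detect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A propensity score model can remain correctly specified after relevant covariates are dropped, in which case no specification test reveals the omission. We find all links and covariate distributions for which this happens under every linear reduction of three or more covariates, assuming a smooth link, four moments and no atoms. A Probit model has the property if and only if the covariates are Gaussian. A Logit model has it if and only if the geometric mean of the treated and control covariate distributions is elliptical. With unbounded covariates, the only other possible links form a two-parameter family containing the Probit. In every other smooth design, small omitted coefficients first become detectable at one of exactly three rates: $n^{-1/2}$, $n^{-1/4}$ or $n^{-1/8}$. For the Logit, the characterization also holds with two covariates and for tests that use only the fitted score. Outside the elliptical class, and with light tails, almost every linear reduction violates the restriction that these tests examine.
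\end{abstract}

\section{Introduction}

Treatment effect estimators that adjust for the propensity score \citep{RR83} usually start from a Probit or Logit fit. \citet{SSVY09} and \citet{SS19} check such a fit by testing whether it is calibrated, that is, whether units with fitted score $u$ are treated with probability $u$. The restriction is one-dimensional however many covariates there are, which makes these tests attractive in practice.

Some errors escape the check. \citet[Section 3.2.1]{SS19} point out that integrating a conditionally Gaussian covariate, with linear mean and constant variance, out of a Probit model leaves another Probit model. Their tests then have nothing to find, although the treatment effect estimate may be biased. They regard such alternatives as exceptional, and show by example that both the link and the covariate distribution matter. This raises a question. \emph{For which links and covariate distributions does the model survive, whichever linear combinations of the covariates the researcher retains?} We call such designs closed.

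In this paper we answer the question in terms of two objects. The \emph{core} is the covariate distribution reweighted by the square root of the link density. The \emph{potential} is $-1/2$ times the Schwarzian derivative of the link. With at least three covariates, a design is closed exactly when the core is elliptical and the potential is constant on the range of the index, or the core is Gaussian and the potential is quadratic. The Logit has constant potential and the Probit has quadratic potential. Thus the Probit is closed only for Gaussian covariates, whereas the Logit is closed for an infinite-dimensional class of distributions.

Our second result describes designs that are not closed. When the omitted covariate has a small coefficient $\eps$, the resulting misspecification in the most visible direction is of exact order $\eps$, $\eps^2$ or $\eps^4$. If it is $o(\eps^4)$ in every direction, then the design is closed, and omissions of any size are invisible. We give matching upper and lower bounds for detection.

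Our third result concerns calibration itself. Since a calibration test looks at a single index, it could be blind in more designs than an omnibus test. For the Logit we show that it is blind to every reduction only in closed designs. In any other design with a finite moment generating function, almost every reduction yields a miscalibrated fit. This gives a precise sense in which the undetectable alternatives are exceptional, and identifies the designs in which they are not.

The closest earlier work gives sufficient conditions, or studies a single omitted variable. The Gaussian Probit calculation is classical \citep{YG85}. So is the fact that normal discriminant analysis yields a Logit model for every subset of the covariates; see \citet{Co62}, \citet{Lee82} and \citet{CW92}. \citet{WL03} find the ``bridge'' distributions of an independent additive effect that preserve a given link, and \citet{KM16} develop this idea further. \citet{GSS23} relate marginal and conditional parameters when a continuous covariate is omitted, and \citet{Cr07} studies the Logit case by simulation. Here the link and the entire joint distribution of the covariates are unknown, no independence is assumed, and the conditions are necessary as well as sufficient. We are not aware of an earlier classification of this kind, even for the Probit or the Logit alone.

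The paper is also related to the characterization of elliptical laws by linear regressions \citep{Ha82,Ea86}. The first-order step of our proof is Eaton's argument, and expanding in a small omitted coefficient follows \citet{Ch91}. The connection between the Schwarzian derivative and second-order linear equations is classical \citep{Hi76}. For the Logit we iterate a map defined by chords through a fixed point, a device familiar from geometric tomography \citep{Ga06}.

Section \ref{sec:frame} sets up the problem, Section \ref{sec:main} states the results, and Section \ref{sec:ex} gives examples. Section \ref{sec:con} lists what remains open. All proofs are in the Appendix.

\section{Framework}\label{sec:frame}

\subsection{Background}

Let $D\in\{0,1\}$ be the treatment and $X\in\R^d$, $d\ge2$, the covariates, not including a constant. The propensity score is
\begin{equation}\label{model}
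p(X)=\E[D\mid X]=F(S),\qquad S=a_0+\theta_0^\top X,\qquad \theta_0\ne0 .
\end{equation}
A \emph{design} consists of the link $F$, the coefficients and the law $P_X$ of $X$. We write $\Phi$ and $\Lambda$ for the Probit and Logit links. The next two assumptions hold throughout.

\begin{assumption}\label{as:link}
$F$ is an infinitely differentiable distribution function whose density $f$ is bounded and strictly positive on $\R$.
\end{assumption}

\begin{assumption}\label{as:X}
$\E|X|<\infty$, and $P_X$ is not concentrated on an affine hyperplane.
\end{assumption}

For a subspace $W\subset\R^d$, let $X_W$ be the orthogonal projection of $X$ on $W$. Observing $X_W$ amounts to observing $u^\top X$ for all $u\in W$. This covers dropping covariates, and also replacing them by totals, indices or principal components. The design is \emph{closed} if for every $W$ there are $a\in\R$ and $\theta\in W$ such that
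\begin{equation}\label{closed}
\E[D\mid X_W]=F(a+\theta^\top X)\quad\text{a.s.}
\end{equation}
This property is unaffected by invertible affine transformations of $X$.

A fitted score $q(X)$ is \emph{calibrated} if $\E[D\mid q(X)]=q(X)$ a.s., or equivalently
\begin{equation}\label{cal}
\E\big[(D-q(X))1\{q(X)\le u\}\big]=0\quad\text{for all }u\in[0,1].
\end{equation}
The tests of \citet{SS19} are built on \eqref{cal}, with $q$ the probability limit of the estimated score. Any score satisfying \eqref{closed} is calibrated.

\begin{remark}
An undetectable omission need not be harmless. Let both potential outcomes equal $p(X)$, so that the treatment has no effect. Inverse probability weighting with $q=\E[D\mid X_W]$ has estimand $\E[\operatorname{Var}(p(X)\mid X_W)/\{q(1-q)\}]$. This is positive unless $p(X)$ is a function of $X_W$.
\end{remark}

\subsection{The core and the potential}

Let $\kappa=\E\sqrt{f(S)}$. Define the core $\nu$ and the potential $V$ by
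\begin{equation}\label{core}
\nu(dx)=\kappa^{-1}\sqrt{f(a_0+\theta_0^\top x)}\,P_X(dx),\qquad
V=\frac{(f^{-1/2})''}{f^{-1/2}}=-\frac12\left\{\frac{F'''}{F'}-\frac32\Big(\frac{F''}{F'}\Big)^2\right\}.
\end{equation}
The expression in braces is the Schwarzian derivative of $F$. We write $\E_\nu$ for expectation when $X\sim\nu$. A law is \emph{spherical} if it is invariant under orthogonal maps, and \emph{elliptical} if it is an invertible affine image of a spherical law.

For the Probit, $V(s)=s^2/4+1/2$. For the Logit, $V=1/4$. Since $\Lambda'=\Lambda(1-\Lambda)$, the Logit core is the normalized geometric mean of the laws of $X$ given $D=1$ and given $D=0$.

The next lemma explains why these objects appear. Put
\[
w_1=\frac{F}{\sqrt f},\qquad w_0=\frac{1-F}{\sqrt f},\qquad
k(z;s)=\frac{F(s+z)-F(s)}{\sqrt{f(s+z)f(s)}} .
\]

\begin{lemma}\label{lem:k}
Both $w_0$ and $w_1$ solve $w''=Vw$. Uniformly for $|z|\le1$ and $s$ in a compact set,
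\begin{equation}\label{even}
\tfrac12\{k(z;s)+k(-z;s)\}=\tfrac1{12}V'(s)z^4+O(z^6).
\end{equation}
If $V$ is constant on $[s-|z|,s+|z|]$, then $k(-z;s)=-k(z;s)$.
\end{lemma}

Think of $s$ as the retained part of the index and $z$ as the omitted part. After passing to the core, the residual $F(s+z)-F(s)$ is represented by $k(z;s)$. If $z$ is conditionally symmetric under the core, only the even part \eqref{even} can be detected.

\section{Main results}\label{sec:main}

\subsection{Closed designs}

For $\gamma,c>0$, define the links
\begin{equation}\label{pc}
F_{\gamma,c}(t)=\frac{cJ_\gamma(t)}{cJ_\gamma(t)+J_\gamma(-t)},\qquad
J_\gamma(t)=\int_0^\infty y^{\gamma-1}e^{ty-y^2/2}\,dy .
\end{equation}
Their odds are ratios of parabolic cylinder functions, their potential is $t^2/4+\gamma-1/2$, and $F_{1,1}=\Phi$. A \emph{version} of a link $G$ is a function $s\mapsto G(a+bs)$ with $b>0$.

\begin{assumption}\label{as:four}
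$d\ge3$, $\E|X|^4<\infty$, and $P_X$ has no atoms.
\end{assumption}

\begin{theorem}\label{th:class}
Let Assumption \ref{as:four} hold, and let $I$ be the convex hull of the support of $S$. The design is closed if and only if
\begin{enumerate}
\item[(a)] $\nu$ is elliptical and $V$ is constant on $I$, or
\item[(b)] $\nu$ is Gaussian and $F$ is a version of some $F_{\gamma,c}$.
\end{enumerate}
Each condition is sufficient without Assumption \ref{as:four}. If (a) holds and $X$ is unbounded, then $F$ is a version of $\Lambda$.
\end{theorem}

The proof also gives the reduced model. Let $M=\E_\nu[S\mid X_W]$, which is affine in $X_W$. In case (a), $\E[D\mid X_W]=F(M)$. In case (b) with $F=F_{\gamma,c}$, the constant $\sigma^2=\operatorname{Var}_\nu(S\mid X_W)$ is less than $2$ and
\begin{equation}\label{reduced}
\E[D\mid X_W]=F_{\gamma,c}\Big(M\big/\sqrt{1-\sigma^4/4}\Big).
\end{equation}

\begin{corollary}\label{cor}
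Under Assumption \ref{as:four}, a Probit design is closed if and only if $X$ is Gaussian, and a Logit design is closed if and only if its core is elliptical. No design with a complementary log-log or Student $t$ link is closed.
\end{corollary}

\begin{remark}
The condition on atoms cannot be dropped. A Probit design with $a_0=0$ and centered Gaussian covariates stays closed when a point mass at the origin is mixed in.
\end{remark}

\subsection{Power against small omissions}\label{sec:rates}

Under Assumption \ref{as:four}, choose affine coordinates in which $\nu$ has mean zero and identity covariance, and $S$ is an increasing affine function of $X_1$. Replacing $F$ by a version of itself, we may take $S=X_1$. For a unit vector $v\perp e_1$, let $U=v^\top X$, and let $X_*\in\R^{d-2}$ collect the coordinates of $X$ in an orthonormal basis of $\{e_1,v\}^\perp$. Suppose that the researcher observes only $D$ and
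\[
Z_\eps=(S+\eps U,\;X_*)\in\R^{d-1},\qquad \eps\ge0 .
\]
Because $S=(S+\eps U)-\eps U$, this omits a covariate $U$ whose coefficient is $-\eps$. We measure the resulting misspecification by
\[
\delta_v(\eps)=\inf_{\ell}\sup_{z}\big|\E[\{D-F(\ell(Z_\eps))\}1\{Z_\eps\le z\}]\big|,
\]
where $\ell$ ranges over affine functions and the inequality is coordinatewise. For a random sample $(D_i,Z_i)$ of size $n$, the corresponding statistic is
\[
T_n=\inf_\ell\sup_z\Big|n^{-1/2}\sum_{i=1}^n\{D_i-F(\ell(Z_i))\}1\{Z_i\le z\}\Big| .
\]
We say that a test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $\E[D\mid Z]=F(\ell(Z))$ for some affine $\ell$.

The \emph{order} of a design that is not closed is
\[
r=\begin{cases}
1&\text{if $\nu$ is not invariant under all orthogonal maps that fix $e_1$},\\
2&\text{if $\nu$ is invariant under these maps but is not spherical},\\
4&\text{if $\nu$ is spherical}.
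\end{cases}
\]
The following condition is used only to show that smaller omissions cannot be detected. It holds for the Probit and the Logit when $P_X$ is a finite mixture of nondegenerate Gaussians.

\begin{assumption}\label{as:smooth}
$X$ has a positive smooth density $f_X$, and $\E e^{\eta|X|^2}<\infty$ for some $\eta>0$. For some $C<\infty$, each of the functions $g(x)=\log f_X(x)$, $\log F(x_1)$ and $\log(1-F(x_1))$ satisfies $|\partial_1g|\le C(1+|x|)$ and $|\partial_1^jg|\le C(1+|x|)^C$ for $j=2,3,4$.
\end{assumption}

\begin{theorem}\label{th:rates}
Let Assumption \ref{as:four} hold, and let the design be not closed and of order $r$. Consider samples of size $n$ from $(D,Z_{\eps_n})$, where $\eps_n\to0$.
\begin{enumerate}
\item[(i)] For some $v$, and for every $v$ if $r>1$, $\liminf_{\eps\downarrow0}\eps^{-r}\delta_v(\eps)>0$. There is a constant $C_d$ such that the test rejecting when $T_n>C_d/\alpha$ has level $\alpha$. For these $v$, its power tends to one if $n^{1/(2r)}\eps_n\to\infty$.
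\item[(ii)] If Assumption \ref{as:smooth} also holds, then $\delta_v(\eps)=O(\eps^r)$ for every $v$. If in addition $n^{1/(2r)}\eps_n\to0$, every test of level $\alpha$ has power at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

Plugging in an estimator of $\ell$ can only increase $T_n$. Hence the usual omnibus Kolmogorov--Smirnov statistic, which \citet{SS19} use as a benchmark, also diverges under the condition in (i). By Theorem \ref{th:class}, a Logit design never has order $4$.

\subsection{Tests that use only the fitted score}

Theorem \ref{th:class} uses the full conditional expectation in \eqref{closed}, while a calibration test uses only \eqref{cal}. For the Logit, the weaker restriction leads to the same class of designs. The next theorem needs only Assumption \ref{as:X}. In particular, it allows $d=2$, discrete covariates and infinite variances.

\begin{theorem}\label{th:logit}
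Let $F=\Lambda$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $u\ne0$, the population maximum likelihood Logit fit of $D$ on $(1,u^\top X)$ is calibrated.
\item[(ii)] The core is elliptical.
\item[(iii)] The design is closed.
\end{enumerate}
\end{theorem}

When these conditions fail, calibration fails almost everywhere. A population fit on $W$ is a score $\Lambda(\hat S)$, with $\hat S=a+\theta^\top X$ and $\theta\in W$, that solves
\begin{equation}\label{foc}
\E\big[\omega(\hat S)\{D-\Lambda(\hat S)\}(1,X_W^\top)\big]=0 .
\end{equation}
Here $\omega=1$ for maximum likelihood and $\omega=\Lambda'$ for nonlinear least squares.

\begin{theorem}\label{th:ae}
Let $F=\Lambda$ and $\E e^{t^\top X}<\infty$ for all $t$. Suppose that the core is not elliptical, and let $1\le m\le d-1$. Then for almost every $m$-dimensional subspace $W$, with respect to the rotation-invariant measure, no solution of \eqref{foc} is calibrated.
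\end{theorem}

Under their regularity conditions, \citet[Section 3.2.1]{SS19} show that their tests, computed with nonlinear least squares, are consistent whenever \eqref{cal} fails. For Logit designs with light tails, these tests therefore detect either almost every linear reduction or none.

\begin{remark}
Particular subspaces can still be exceptional. If the covariates in a Logit design are independent within each treatment group, then every subset of them satisfies \eqref{closed}, whether or not the core is elliptical.
\end{remark}

\section{Illustrations}\label{sec:ex}

\paragraph{Closed Logit designs.} Let $D$, a scalar $\Omega>0$ with finite mean, and $N\sim N(0,\Sigma)$ be independent, and put
\[
X=(D-\tfrac12)\,\Omega\,\Sigma\theta_0+\sqrt\Omega\,N .
\]
Each group follows a normal variance-mean mixture \citep{BKS82}. Scalar mixtures of this kind have been used to model calibrated likelihood ratios \citep{Cu21}. The two densities are $e^{\pm\theta_0^\top x/2}$ times a common function of $x^\top\Sigma^{-1}x$. So the design is Logit and closed, for every such law of $\Omega$. Constant $\Omega$ gives normal discriminant analysis. For a closed example with bounded covariates and strict overlap, let $X$ have density proportional to $\cosh(S/2)$ on an ellipsoid, so that the core is uniform.

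\paragraph{Order 4.} Let $p(X)=\Phi(X_1)$, and let the density of $X$ be proportional to $e^{x_1^2/4}$ times the sum of the $N(0,\frac12I_d)$ and $N(0,\frac32I_d)$ densities, with $d\ge3$. Then $X$ is a mixture of two Gaussians, and the core is spherical but not Gaussian. The detection threshold is $n^{-1/8}$.

\paragraph{Order 2.} Let $X$ be Gaussian, $d\ge3$ and $F=\Lambda$. Under the standardized core, $X_1$ is not Gaussian and is independent of the remaining coordinates, which are standard normal. The threshold is $n^{-1/4}$, and Theorem \ref{th:ae} applies.

\paragraph{Order 1.} Let $p(X)$ be $\Phi(X_1)$ or $\Lambda(X_1)$, with $d\ge3$ independent coordinates. Let $X_2$ be a non-normal mixture of two normals, and let the other coordinates be normal. The core is not symmetric about $e_1$, and the threshold is $n^{-1/2}$ for a suitable $v$.

\section{Conclusion}\label{sec:con}

We have classified the designs in which every linear reduction of the covariates preserves a propensity score model, and shown that all other smooth designs have one of three detection thresholds. The results also bear on the suggestion in \citet{SS19} to estimate the coefficients by imposing calibration. In a closed design, \eqref{cal} has a solution along every direction, so it cannot identify the direction of $\theta_0$.

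Two questions remain open for links other than the Logit. We do not know whether Theorem \ref{th:class} holds when $d=2$, or whether calibration of all one-regressor fits forces the design to be closed. The proof of Theorem \ref{th:logit} uses exponential tilting and does not extend directly to the Probit.

\appendix
\section*{Appendix A: Mathematical Proofs}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:k}}]
The function $y=f^{-1/2}$ satisfies $y''=Vy$ and $2fy'=-f'y$. Hence $(Fy)''=Fy''=VFy$, so $w_1=Fy$ and $w_0=y-w_1$ solve the equation. Since $k(z;s)=y(s)\{w_1(s+z)-F(s)y(s+z)\}$, we have
\[
\partial_z^2k=V(s+z)k,\qquad k(0;s)=0,\qquad \partial_zk(0;s)=1 .
\]
It follows that $\partial_z^2k(0;s)=0$ and $\partial_z^4k(0;s)=2V'(s)$, and Taylor's theorem gives \eqref{even}. If $V$ is constant on the stated interval, then $k(\cdot\,;s)$ and $-k(-\,\cdot\,;s)$ solve the same initial value problem on $[-|z|,|z|]$.
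\end{proof}

We need four auxiliary lemmas. The first identifies the links with polynomial potentials of low degree.

\begin{lemma}\label{lem:ode}
(i) If $F=F_{\gamma,c}$, then $(w_0(t),w_1(t))$ is a constant multiple of $e^{-t^2/4}(J_\gamma(-t),cJ_\gamma(t))$, and $V(t)=t^2/4+\gamma-1/2$.
(ii) If $V$ is a nonconstant polynomial of degree at most two, then $F$ is a version of some $F_{\gamma,c}$.
(iii) If $V$ is constant on $\R$, then $F$ is a version of $\Lambda$.
\end{lemma}

\begin{proof}
A function $w=e^{-t^2/4}\psi$ solves $w''=(t^2/4+\gamma-1/2)w$ if and only if
\begin{equation}\label{herm}
\psi''=t\psi'+\gamma\psi .
\end{equation}
For $\gamma>0$, integration by parts shows that $J_\gamma(t)$ and $J_\gamma(-t)$ solve \eqref{herm}. They are linearly independent, because $J_\gamma$ increases from $0$ to $\infty$. By Abel's formula their Wronskian is a multiple of $e^{t^2/2}$. Thus the density of $F_{\gamma,c}$ is a multiple of $e^{t^2/2}\{cJ_\gamma(t)+J_\gamma(-t)\}^{-2}$, which proves (i).

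For (ii), note that $w''=Vw$ has a positive solution. By Sturm's comparison theorem, $V$ cannot tend to $-\infty$ in either direction. So $V(s)=A(s-s_0)^2+B$ with $A>0$. The potential of $t\mapsto F(s_0+t/b)$ is $b^{-2}V(s_0+t/b)$. Taking $b=(4A)^{1/4}$, we may assume that $V(t)=t^2/4+\gamma-1/2$ for some real $\gamma$. Then $\psi_j=e^{t^2/4}w_j$, $j=0,1$, are positive solutions of \eqref{herm}.

In the variable $x=\int_0^te^{s^2/2}ds$, which ranges over $\R$, equation \eqref{herm} reads $d^2\psi/dx^2=\gamma e^{-t^2}\psi$. If $\gamma\le0$, both $\psi_j$ are positive concave functions of $x\in\R$, hence constant. This is impossible, since $\psi_1/\psi_0=F/(1-F)$. Therefore $\gamma>0$, and each $\psi_j$ is a linear combination of $J_\gamma(t)$ and $J_\gamma(-t)$. Since $\psi_1/\psi_0\to\infty$ at $+\infty$, $\psi_0$ has no $J_\gamma(t)$ term. Since $\psi_1/\psi_0\to0$ at $-\infty$, $\psi_1$ has no $J_\gamma(-t)$ term. This gives \eqref{pc}.

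For (iii), the same concavity argument, applied to $w_0$ and $w_1$, shows that $V=b^2$ with $b>0$. The solutions are then combinations of $e^{\pm bs}$, and the limits of the odds force $w_1/w_0=ce^{2bs}$.
\end{proof}

In the next three lemmas, Assumption \ref{as:four} holds and we use the coordinates of Section \ref{sec:rates}. Conditional expectations given $Z_0=(S,X_*)$ are the same under $P_X$ and $\nu$, since $d\nu/dP_X$ is a function of $S$. Let $\beta=1/(1+\eps^2)$. For $h\in C_c^\infty(\R^{d-1})$, put $H(z)=\sqrt{f(z_1)}\,h(z)$ and
\[
Q_\eps(h)=\E\big[\{F(S)-F(\beta(S+\eps U))\}h(Z_\eps)\big].
\]

\begin{lemma}\label{lem:exp}
As $\eps\downarrow0$,
\begin{equation}\label{Q2}
Q_\eps(h)=-\eps\,\E[f(S)Uh(Z_0)]+\eps^2\kappa\,\E_\nu[SH(Z_0)-U^2\partial_1H(Z_0)]+o(\eps^2).
\end{equation}
If $\nu$ is spherical, then
\begin{equation}\label{Q4}
Q_\eps(h)=\tfrac1{12}\eps^4\,\E[f(S)V'(S)U^4h(Z_0)]+o(\eps^4).
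\end{equation}
\end{lemma}

\begin{proof}
The functions $h(z)$ and $F(z_1)h(z)$ are smooth and compactly supported. So each derivative of $y\mapsto\{F(S)-F(S+y)\}h(S+y,X_*)$ is bounded uniformly in $y$ and $X$. The second-order Taylor polynomial of this map is
\[
-yfh-y^2(\tfrac12f'h+f\partial_1h)=-yfh-y^2\sqrt f\,\partial_1H .
\]
Also, $\{F(z_1)-F(\beta z_1)\}h(z)=\eps^2z_1f(z_1)h(z)+O(\eps^4)$ uniformly in $z$. Taking $y=\eps U$ and $z=Z_\eps$, we obtain \eqref{Q2} by dominated convergence.

Now let $\nu$ be spherical. The integrand of $Q_\eps(h)$ is bounded and $\PP(|X|>1/\eps)=o(\eps^4)$, so we may restrict it to $\{|X|\le1/\eps\}$. Write $P_X=\kappa f^{-1/2}\nu$, put $b=\sqrt\beta$, and apply the rotation $(S,U)\mapsto b(S-\eps U,\;U+\eps S)$. It preserves $\nu$ and turns $S+\eps U$ into $S/b$. Therefore
\[
Q_\eps(h)=\kappa\,\E_\nu\Big[k(-b\eps U;bS)\sqrt{f(bS)}\,h(S/b,X_*)\,1\{|X|\le1/\eps\}\Big]+o(\eps^4).
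\]
By the symmetry $U\mapsto-U$, we may replace $k$ by its even part. Where the integrand is nonzero, $bS$ is bounded and $|b\eps U|\le1$. By \eqref{even}, the integrand divided by $\eps^4$ is then bounded by a multiple of $U^4$ and converges to $\frac1{12}V'(S)U^4\sqrt{f(S)}\,h(Z_0)$. This proves \eqref{Q4}.
\end{proof}

The next lemma shows that refitting the coefficients can absorb only an affine term.

\begin{lemma}\label{lem:obs}
Fix $v$ and $m\ge1$. Suppose that $Q_\eps(h)=\eps^mB(h)+o(\eps^m)$ for all $h\in C_c^\infty$, and that $\liminf_{\eps\downarrow0}\eps^{-m}\delta_v(\eps)=0$. Then there is an affine function $L$ such that $B(h)=\E[f(S)L(Z_0)h(Z_0)]$ for all $h\in C_c^\infty$.
\end{lemma}

\begin{proof}
We have $h(y)=(-1)^{d-1}\int1\{y\le z\}\,\partial_1\cdots\partial_{d-1}h(z)\,dz$. Hence there are $\eps_j\downarrow0$ and affine functions $\ell_j$ such that, for every $h$,
\begin{equation}\label{near}
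\E\big[\{F(S)-F(\ell_j(Z_{\eps_j}))\}h(Z_{\eps_j})\big]=o(\eps_j^m).
\end{equation}

We first show that $\ell_j(z)\to z_1$. Suppose that, along a subsequence, $\|\ell_j\|\to\infty$ and $\ell_j/\|\ell_j\|\to\ell$. By Assumption \ref{as:X}, $\ell$ is nonzero at some point of the support of $Z_0$. Choose $h\ge0$ that is positive at this point and supported where $\ell$ has a fixed strict sign. On the support of $h$, $F\circ\ell_j$ tends uniformly to $0$ or to $1$. Since $0<F(S)<1$, this contradicts \eqref{near}. So $(\ell_j)$ is bounded. By \eqref{near}, any limit point $\ell$ satisfies $F(\ell(Z_0))=F(S)$ a.s., and hence $\ell(z)=z_1$.

Write $\ell_j(z)=z_1/(1+\eps_j^2)+t_jL_j(z)$, where $\|L_j\|=1$ and $t_j\to0$. Pass to a subsequence on which $L_j\to L_\infty$. The mean value theorem and \eqref{near} give
\[
\eps_j^m\{B(h)+o(1)\}=t_j\{\E[f(S)L_\infty(Z_0)h(Z_0)]+o(1)\}.
\]
The expectation on the right is nonzero for some $h$, so $t_j/\eps_j^m$ is bounded. If $t$ is a limit point of this ratio, then $L=tL_\infty$ has the required property.
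\end{proof}

\begin{lemma}\label{lem:rigid}
Suppose that $\liminf_{\eps\downarrow0}\eps^{-m}\delta_v(\eps)=0$ for every $v$. If $m=1$, then $\nu$ is invariant under orthogonal maps that fix $e_1$. If $m=2$, then $\nu$ is spherical. If $m=4$, then (a) or (b) of Theorem \ref{th:class} holds.
\end{lemma}

\begin{proof}
Let $\varphi$ be the characteristic function of $\nu$, which is $C^4$. Write $\xi=(\xi_1,\xi_\perp)$ for its argument.

\emph{Case $m=1$.} By \eqref{Q2} and Lemma \ref{lem:obs}, $\E_\nu[U\mid Z_0]$ is affine in $Z_0$. It is therefore zero, because $\nu$ has mean zero and identity covariance. So the directional derivative $\partial_v\varphi(\xi)=i\E_\nu[Ue^{i\xi^\top X}]$ vanishes whenever $v\perp e_1$ and $v\perp\xi$. These vectors $v$ span the tangent space of the sphere on which $\xi_1$ and $|\xi_\perp|$ are fixed. That sphere is connected since $d\ge3$. Thus $\varphi(\xi)=\Psi(\xi_1,|\xi_\perp|)$ for some function $\Psi$.

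\emph{Case $m=2$.} The previous case applies, so the first term of \eqref{Q2} vanishes. Lemma \ref{lem:obs} gives an affine $L$ with
\begin{equation}\label{stein}
\E_\nu[U^2\partial_1H(Z_0)]=\E_\nu[\{S-L(Z_0)\}H(Z_0)]
\end{equation}
for all $H\in C_c^\infty$. By smooth truncation and dominated convergence, \eqref{stein} extends to all smooth $H$ with bounded gradient. Taking $H$ affine shows that $L=0$.

Now take $H(Z_0)=e^{i\xi^\top X}$, where $\xi\perp v$ and $\rho=|\xi_\perp|>0$. Then \eqref{stein} becomes $\xi_1\partial_v^2\varphi(\xi)=\partial_1\varphi(\xi)$. Since $\varphi(\xi+tv)=\Psi(\xi_1,\sqrt{\rho^2+t^2})$, this says that $\xi_1\partial_\rho\Psi=\rho\,\partial_1\Psi$. So $\Psi$ is constant on half circles centered at the origin, and $\nu$ is spherical.

\emph{Case $m=4$.} By the previous case $\nu$ is spherical. As it has no atom, $U\ne0$ and $Z_0\ne0$ a.s. By symmetry, $\E_\nu[U^4\mid Z_0]=m_4(|Z_0|)$ for a positive function $m_4$. By \eqref{Q4} and Lemma \ref{lem:obs}, there is an affine $L$ such that
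\[
V'(S)\,m_4(|Z_0|)=L(Z_0)\quad\text{a.s.}
\]
Given $|Z_0|=\rho$, the vector $Z_0$ is uniform on a sphere in $\R^{d-1}$. For almost every $\rho$ under the law of $|Z_0|$, continuity then shows that the identity holds on that whole sphere. Since $d-1\ge2$, the sphere contains points $(t,x_*)$ and $(t,-x_*)$ for every $|t|\le\rho$. Averaging over these two points gives
\begin{equation}\label{sphere}
V'(t)\,m_4(\rho)=L(t,0),\qquad |t|\le\rho .
\end{equation}
If $L(\cdot,0)\equiv0$, then $V$ is constant on $I$, because $|S|\le|Z_0|$. This is (a).

Otherwise, compare \eqref{sphere} for two radii at a small $t$ with $L(t,0)\ne0$. This shows that $m_4$ is a positive constant. Write $\varphi(\xi)=\psi(|\xi|^2/2)$. For $0\ne\xi\perp v$,
\[
3\psi''(|\xi|^2/2)=\partial_v^4\varphi(\xi)=\E_\nu[U^4e^{i\xi^\top X}]=m_4\,\psi(|\xi|^2/2).
\]
Since $\psi$ is bounded and continuous with $\psi(0)=1$, it is a decreasing exponential, so $\nu$ is Gaussian. In particular, \eqref{sphere} holds for arbitrarily large $\rho$. Hence $V'$ is a nonzero affine function on $\R$, and Lemma \ref{lem:ode}(ii) gives (b).
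\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:class}}]
If the design is closed, then $\delta_v\equiv0$ for every $v$, and Lemma \ref{lem:rigid} gives (a) or (b).

Suppose that (a) holds. After an affine change of coordinates, $\nu$ is spherical. Given $W$, write $S=M+z$ with $M=a_0+\theta_0^\top X_W$ and $z=\theta_0^\top(X-X_W)$. The reflection in $W$ preserves $\nu$ and $X_W$, and changes the sign of $z$. Hence $M\pm z\in I$ a.s., and $k(-z;M)=-k(z;M)$ by Lemma \ref{lem:k}. For bounded measurable $h$, it follows that
\[
\E[\{F(S)-F(M)\}h(X_W)]=\kappa\,\E_\nu\big[k(z;M)\sqrt{f(M)}\,h(X_W)\big]=0 .
\]
The integral on the right converges absolutely because the one on the left does. Thus $\E[D\mid X_W]=F(M)$. If $X$ is unbounded, ellipticity gives $I=\R$, and Lemma \ref{lem:ode}(iii) applies.

Suppose that (b) holds. Absorbing location and scale into $S$, take $F=F_{\gamma,c}$. By Bayes' rule, the odds of $D$ given $X_W$ are $\E_\nu[w_1(S)\mid X_W]/\E_\nu[w_0(S)\mid X_W]$. Both terms are finite a.s., since $\E_\nu[w_0(S)+w_1(S)]=1/\kappa$. Under $\nu$, the conditional law of $S$ is $N(M,\sigma^2)$. Multiplying it by $e^{-s^2/4}$ gives a multiple of $N(\tilde M,\tilde\sigma^2)$, where $(\tilde M,\tilde\sigma^2)=(M,\sigma^2)/(1+\sigma^2/2)$. By Lemma \ref{lem:ode}(i) and Tonelli's theorem, the odds equal $cA_+/A_-$, where
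\[
A_\pm=\int_0^\infty y^{\gamma-1}\exp\{\pm\tilde My-(1-\tilde\sigma^2)y^2/2\}\,dy .
\]
Finiteness of both integrals forces $\tilde\sigma^2<1$, that is, $\sigma^2<2$. Then $A_\pm=(1-\tilde\sigma^2)^{-\gamma/2}J_\gamma(\pm\tilde M/\sqrt{1-\tilde\sigma^2})$. Since $\tilde M/\sqrt{1-\tilde\sigma^2}=M/\sqrt{1-\sigma^4/4}$, we obtain \eqref{reduced}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
The Probit potential is not constant on any interval, so only (b) can hold. Also $d\nu/dP_X$ is proportional to $e^{-S^2/4}$, so $\nu$ is Gaussian if and only if $P_X$ is. The Logit potential is constant, which gives the second claim. For the complementary log-log link, $V(s)=(1+e^{2s})/4$. For a Student $t$ link, $V$ is a rational function with $V(0)>0$ that vanishes at infinity. Neither is quadratic or constant on an interval.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:rates}}]
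(i) Suppose that the lower limit is zero for every $v$. If $r\le2$, Lemma \ref{lem:rigid} contradicts the definition of $r$. If $r=4$, that lemma and Theorem \ref{th:class} make the design closed, again a contradiction. When $r>1$, the law of $(S,U,X_*)$ does not depend on $v$, so the bound holds for every $v$.

The functions $(D,Z)\mapsto\{D-F(\ell(Z))\}1\{Z\le z\}$ are products of members of two bounded VC-subgraph classes whose indices depend only on $d$. By Theorems 2.6.7 and 2.14.1 of \citet{VW96}, the expected supremum of the centered empirical process over these functions is at most a constant $C_d$, for every $n$ and every distribution. Under a correctly specified model, $T_n$ is at most this supremum, so Markov's inequality gives the level. Under the alternative, $T_n\ge\sqrt n\,\delta_v(\eps_n)-O_p(1)$, which diverges.

(ii) In the coordinates $(s,u,x_*)$, define
\[
R_\eps=\frac{f_X(S-\eps U,U,X_*)}{f_X(S,U,X_*)},\qquad G_\eps=\{F(S-\eps U)-F(\beta S)\}R_\eps .
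\]
The law of $(S+\eps U,U,X_*)$ has density $R_\eps$ with respect to that of $(S,U,X_*)$. Hence $Q_\eps(h)=\E[G_\eps h(Z_0)]$, and
\[
\E[D\mid Z_\eps=z]-F(\beta z_1)=\frac{\E[G_\eps\mid Z_0=z]}{\E[R_\eps\mid Z_0=z]} .
\]
Compare the law of $(D,Z_\eps)$ with the correctly specified law that has the same covariate distribution and propensity score $F(\beta z_1)$. With $\pi=F(1-F)$, their chi-square divergence is
\[
\chi^2=\E\left[\frac{\E[G_\eps\mid Z_0]^2}{\E[R_\eps\mid Z_0]\,\pi(\beta S)}\right].
\]

By Assumption \ref{as:smooth}, the ratios $|F^{(j)}|/\pi$ and $|\partial_\eps^jR_\eps|/R_\eps$, $1\le j\le4$, grow at most polynomially, uniformly in $\eps\in[0,1]$. The same assumption bounds $|\log R_\eps|$ by a multiple of $\eps(1+|X|^2)$. It gives the same bound for $|\log\{\pi(s)/\pi(S)\}|$ when $s$ lies between $S-\eps U$ and $\beta S$. So there are $\eps_0>0$ and $A=C'e^{\eta|X|^2/4}$ such that, for $0\le\eps\le\eps_0$ and $0\le j\le4$,
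\[
|\partial_\eps^jG_\eps|\le\pi(S)A,\qquad 1/R_\eps\le A,\qquad \pi(S)/\pi(\beta S)\le A .
\]

Lemma \ref{lem:exp} and the definition of $r$ give $Q_\eps(h)=O(\eps^r)$ for every $h\in C_c^\infty$. Expanding $\E[G_\eps h(Z_0)]$ in $\eps$, we conclude that $\E[\partial_\eps^jG_\eps|_{\eps=0}\mid Z_0]=0$ a.s.\ for $j<r$. Put $\bar A=\E[A\mid Z_0]$. Taylor's theorem now gives $|\E[G_\eps\mid Z_0]|\le\eps^r\pi(S)\bar A$. Jensen's inequality gives $1/\E[R_\eps\mid Z_0]\le\bar A$, and $\pi(S)/\pi(\beta S)\le\bar A$ because this ratio is a function of $Z_0$. Therefore
\[
\chi^2\le\eps^{2r}\,\E\bar A^4\le\eps^{2r}\,\E A^4=O(\eps^{2r}).
\]
By the Cauchy--Schwarz inequality, $\delta_v(\eps)\le\chi$. The total variation distance between samples of size $n$ from the two laws is at most $\{(1+\chi^2)^n-1\}^{1/2}$, which tends to zero if $n\eps_n^{2r}\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:logit}}]
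The sufficiency part of Theorem \ref{th:class} shows that (ii) implies (iii). Maximum likelihood recovers a correctly specified model, so (iii) implies (i). We prove that (i) implies (ii). The first step does not use (i).

\emph{Step 1: calibrated slopes lie on a level set.} Let $\tau=\theta_0/2$ and $K(\xi)=\log\E_\nu e^{\xi^\top X}\in(-\infty,\infty]$. When $K(\xi)<\infty$, let $\nu_\xi(dx)=e^{\xi^\top x-K(\xi)}\nu(dx)$. The laws of $X$ among the treated and the controls are $\nu_\tau$ and $\nu_{-\tau}$. Translate $X$ so that their means are $\mu$ and $-\mu$.

Call $\theta\ne0$ a \emph{calibrated slope} if $\Lambda(a+\theta^\top X)$ is calibrated for some $a$. By Bayes' rule, this means that the law of $\theta^\top X$ among the treated is proportional to $e^t$ times its law among the controls. Writing $\theta=\tau+\xi$, an equivalent condition is that
\begin{equation}\label{same}
K(\xi)<\infty,\quad\text{and }(\tau+\xi)^\top X\text{ has the same law under $\nu_\xi$ and $\nu_\tau$.}
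\end{equation}
Taking Laplace transforms, we get
\begin{equation}\label{lap}
K(\tau+z\theta)-K(\tau)=K(\xi+z\theta)-K(\xi)\quad\text{for all }z\in\R .
\end{equation}
Let $\bar K(\xi)=K(\xi)+K(-\xi)$. Setting $z=-1$ in \eqref{lap} gives $\bar K(\xi)=\bar K(\tau)$.

The function $\bar K$ is lower semicontinuous, convex, strictly convex where finite, and tends to infinity along every ray from the origin. So $\mathcal C=\{\bar K\le\bar K(\tau)\}$ is compact, convex and symmetric. By Jensen's inequality, $\bar K(\xi)>\bar K(\tau)+2\mu^\top(\xi-\tau)$ for $\xi\ne\tau$. With $\lambda=\mu^\top\tau$, it follows that
\begin{equation}\label{strip}
|\mu^\top\xi|<\lambda\quad\text{for }\xi\in\mathcal C\setminus\{\pm\tau\}.
\end{equation}
In particular $\lambda>0$.

\emph{Step 2: the boundary points give calibrated slopes.} If $u^\top\mu\ne0$, the fit in (i) has a nonzero slope, because $D$ and $u^\top X$ are correlated. So (i) implies that
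\begin{equation}\label{all}
\text{every $u$ with $u^\top\mu\ne0$ has a multiple that is a calibrated slope.}
\end{equation}
From here on we use only \eqref{all}. By Step 1 and strict convexity, every line through $-\tau$ that is not orthogonal to $\mu$ meets $\mathcal C$ in a nondegenerate segment $[-\tau,\xi]$, and $\tau+\xi$ is a calibrated slope.

Fix $v\ne0$ with $v^\top\mu=0$. On the plane $\Pi$ spanned by $\tau$ and $v$, use coordinates $\xi=x\tau+yv$, so that $\mu^\top\xi=\lambda x$. Each of the above segments in $\Pi$ has others of greater and of smaller slope, so by convexity its inner points are interior to $\mathcal C\cap\Pi$. By \eqref{strip}, the segments cover $\mathcal C\cap\Pi$. Hence every boundary point $\xi\ne-\tau$ of $\mathcal C\cap\Pi$ is the far endpoint of a segment. By symmetry, both $\tau+\xi$ and $\tau-\xi$ are calibrated slopes for every boundary point $\xi\ne\pm\tau$. The upper boundary is the graph of a positive concave function $y(x)$ on $(-1,1)$.

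\emph{Step 3: the boundary is an ellipse.} Let $\xi\ne\pm\tau$ be a boundary point. By \eqref{same} applied to $-\xi$, the variable $(\tau-\xi)^\top X$ has the same law under $\nu_{-\xi}$ and $\nu_\tau$. Tilting both by $e^{-(\tau-\xi)^\top X}$ shows that it has the same law under $\nu_{-\tau}$ and $\nu_\xi$. Together with \eqref{same} for $\xi$, this gives the finite means
\[
\E_{\nu_\xi}[(\tau+\xi)^\top X]=\lambda(1+x),\qquad \E_{\nu_\xi}[(\tau-\xi)^\top X]=-\lambda(1-x).
\]
Solving these equations, the mean of $(\tau^\top X,v^\top X)$ under $\nu_\xi$ is
\[
N(\xi)=\lambda\big(x,\;(1-x^2)/y\big).
\]
Jensen's inequality gives
\begin{equation}\label{sub}
K(\zeta)\ge K(\xi)+N(\xi)\cdot(\zeta-\xi),\qquad \zeta\in\Pi,
\end{equation}
where the inner product is taken in the coordinates $(x,y)$. Since $N(-\xi)=-N(\xi)$, the vector $2N(\xi)$ is a subgradient of $\bar K$ on $\Pi$ at $\xi$. It is therefore an outer normal to $\mathcal C\cap\Pi$. Thus $y'(x)=-xy/(1-x^2)$ wherever $y$ is differentiable. A concave function is locally Lipschitz on an open interval, so $y(x)$ is a multiple of $\sqrt{1-x^2}$.

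Rescale $v$ so that $\mathcal C\cap\Pi$ is the unit disc. Then \eqref{sub} holds with $N(\xi)=\lambda\xi$ at every point of the unit circle, including $\pm\tau$. Applying it in both directions gives $|K(\zeta)-K(\xi)|\le\lambda|\zeta-\xi|^2/2$ for $\zeta$ and $\xi$ on the circle. So $K$ is constant on the circle.

\emph{Step 4: $K$ is radial.} Identify $\Pi$ with $\mathbb C$, so that $\tau=1$. By Step 3, \eqref{lap} becomes $K(1+z\theta)=K(\xi+z\theta)$, where $\theta=1+\xi$, $|\xi|=1$ and $z\in\R$. The reflection in the line $\R\theta$ exchanges $1$ and $\xi$, and hence exchanges $1+z\theta$ and $\xi+z\theta$. Every $\zeta$ in the open unit disc has the form $1+z\theta$. Therefore $K(\zeta)=K(T\zeta)$, where $T\zeta=\bar\zeta(\zeta-1)/(\bar\zeta-1)$ is the reflection of $\zeta$ in the line $\R(\zeta-1)$.

The map $T$ preserves each circle $|\zeta|=\rho$ with $0<\rho<1$. On this circle, $T\zeta=\rho^2(1-\zeta)/(\zeta-\rho^2)$, and so
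\[
\frac{T\zeta+\rho}{T\zeta-\rho}=-\frac{1-\rho}{1+\rho}\cdot\frac{\zeta+\rho}{\zeta-\rho},\qquad \zeta\ne\rho .
\]
Thus $T^j\zeta\to-\rho$ for every $\zeta\ne\rho$ on the circle. Since $K$ is finite and convex on the open disc, it is continuous there. We conclude that $K(\zeta)=K(-|\zeta|)$.

A moment generating function on a neighborhood of zero determines the law. So $(\tau^\top X,v^\top X)$ is spherical under $\nu$, with finite variance. Every $\xi\in\R^d$ lies in one of the planes $\Pi$, because $\mu^\top\tau\ne0$. Hence, under $\nu$, each $\xi^\top X$ is distributed as a multiple of the symmetric variable $\tau^\top X$, and the multiple is determined by the variances. The characteristic function of $\nu$ therefore depends only on $\xi^\top\operatorname{Cov}_\nu(X)\xi$, which proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:ae}}]
We keep the notation of Step 1 above. Now $K$ is finite and real analytic on $\R^d$, so $\Gamma=\{\bar K=\bar K(\tau)\}$ is a connected analytic hypersurface. Let $\mathcal N$ be the set of $\xi\in\Gamma$ that satisfy \eqref{lap}. By uniqueness of Laplace transforms, the calibrated slopes are exactly the nonzero points of $\tau+\mathcal N$.

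The set $\mathcal N$ is the common zero set of a family of analytic functions on $\Gamma$. It is therefore either all of $\Gamma$ or a null subset of it. Since $\nabla\bar K(-\tau)=-2\mu$, every line through $-\tau$ that is not orthogonal to $\mu$ meets $\Gamma$ a second time. So $\mathcal N=\Gamma$ would imply \eqref{all}, and the core would be elliptical. Thus $\mathcal N$ is null.

Suppose that a solution $(a,\theta)$ of \eqref{foc} is calibrated. If $\theta=0$, then $W\perp\mu$. If $\theta=\theta_0$, then $\theta_0\in W$. Each condition confines $W$ to a null set. In the remaining case, $\theta=\tau+\xi$ with $\xi\in\mathcal N\setminus\{\pm\tau\}$, and Bayes' rule gives
\[
a=a(\xi):=\log\frac{\PP(D=1)}{\PP(D=0)}+K(-\tau)-K(\xi).
\]
For any $\xi\in\Gamma\setminus\{-\tau\}$, define the smooth function
\[
g(\xi)=\E\big[\omega(\hat S)\{\Lambda(S)-\Lambda(\hat S)\}X\big],\qquad \hat S=a(\xi)+(\tau+\xi)^\top X,
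\]
and let $\tilde g(\xi)$ be its component orthogonal to $\tau+\xi$. At our solution, \eqref{foc} gives $g(\xi)\perp W$, so $\tilde g(\xi)=g(\xi)$. This vector is nonzero, because the intercept equation in \eqref{foc} implies
\[
(\theta_0-\theta)^\top g(\xi)=\E\big[\omega(\hat S)\{\Lambda(S)-\Lambda(\hat S)\}(S-\hat S)\big]>0 .
\]

Consider all pairs $(\xi,W)$ with $\xi\in\Gamma\setminus\{-\tau\}$, $\tilde g(\xi)\ne0$, $\dim W=m$ and $\tau+\xi\in W\subset\tilde g(\xi)^\perp$. They form a smooth fiber bundle over an open subset of $\Gamma$. Its fiber is the set of $(m-1)$-dimensional subspaces of $\R^{d-2}$, so its dimension is
\[
d-1+(m-1)(d-m-1)=m(d-m).
\]
This equals the dimension of the manifold of $m$-dimensional subspaces of $\R^d$. The pairs with $\xi\in\mathcal N$ form a null subset of the bundle. A smooth map between manifolds of equal dimension sends null sets to null sets. Applying this to $(\xi,W)\mapsto W$ completes the proof.
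\end{proof}

\end{document}
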